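# Nonlinear filtering over long horizons: The limits of the particle convolution approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the error of a filter must grow with time when the system can only be simulated. The transition and observation densities are compactly supported, Hölder of order $s$ and possibly time-varying. No mixing or positivity is assumed. States and observations have dimensions $d$ and $q$, and $n$ fresh simulations are allowed per time step. The minimax $L_1$ error at time $t$, averaged over the observations, is
$$\min\Big\{1,\ n^{-\frac{s}{2s+d+q}}+\big(t^{1+q/s}/n\big)^{\frac{s}{2s+q}}\Big\},$$
up to constants for $s\le2$ and up to a power of $\log n$ for $s>2$. We also find the exact worst-case order of the error of the resampled convolution filter with positive, compactly supported kernels and fixed bandwidths. The factor $2^t-1$ in the bound of Rossi and Vila becomes polynomial, and for $s\ge3$ the bias at bandwidth $h$ is $t^{2/3}h^2$. This filter reaches the longest possible horizon if and only if $s\le3$.

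## 1. Introduction

Many state-space models are easy to simulate but have no usable likelihood. The resampled convolution filter (R-CF) of (Rossi & Vila, 2006) handles them by simulating an observation for each particle and comparing it with the real one through a kernel. With $n$ particles, bandwidth $h$, and densities and kernels of order $s$, their Theorem 5.2 bounds the mean $L_1$ error at time $t$ by
$$(2^t-1)\big[O(h^s)+O(1/\sqrt{nh^{d+q}})\big].$$
This bound is averaged over the observations, and it requires neither a mixing signal nor densities bounded away from zero. However, it is only informative up to times of order $\log n$. Its kernels are also positive, which restricts it to $s\le2$.

Closely related filters are studied in (Del Moral & al., 2001), (Jasra & al., 2012) and (Calvet & Czellar, 2011). The last paper obtains the rate $n^{-2/(4+q)}$ for bounded test functions at a fixed time. Good dependence on time is known under stronger assumptions. (Martin & al., 2012) bound the bias of smoothed additive functionals by $O(th)$ when the densities are bounded above and below. The time-uniform estimates of (LeGland & Oudjane, 2004) and (Del Moral & Gerber, 2026) rest on conditions which make the optimal filter forget its past. The horizon lower bounds of (Du & al., 2020) and (Golowich & al., 2026) concern particular families of particle methods. To our knowledge, the best joint dependence on $n$ and $t$ without forgetting was not known, either for the R-CF or for general simulation-based filters.

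We determine it for compactly supported Hölder densities, with a budget of $n$ fresh simulations per step.

- No filter is uniformly consistent unless $t=o(n^{s/(s+q)})$, even if it sees all the observations first and simulates adaptively.
- With positive, compactly supported kernels and the best fixed bandwidths, the R-CF is uniformly consistent exactly when $t=o(n^{\sigma/(\sigma+q)})$, where $\sigma=\min(s,3)$. Its horizon thus saturates at three derivatives, although its fixed-time rate saturates at two.
- Another particle filter, whose weights are still nonnegative, attains the lower bound for every $s$ up to logarithms.

Section 2 fixes the setting, and Sections 3, 4 and 5 state these three results. Appendix A collects facts on kernel estimates and Appendix B contains the proofs.

## 2. The filtering context

The system is
$$x_k=F_k(x_{k-1},\varepsilon_k)\in\mathbb R^d,\qquad y_k=H_k(x_k,\eta_k)\in\mathbb R^q,\tag{1}$$
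with independent noises and a known initial law $\pi_0$. Let $a_k(x'|x)$ and $g_k(y|x')$ be its transition and observation densities, and put
$$Q_k(x',y|x)=a_k(x'|x)\,g_k(y|x').$$
The density of $(x_t,y_{1:t})$ is denoted by $\gamma$, and the optimal filter is $p_t(x_t|y_{1:t})=\gamma/\int\gamma\,dx_t$.

For $s>0$, the $C^s$ norm of a function is the sum of the sup norms of its derivatives of order at most $\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones.

**Assumptions.** The class $\mathcal M=\mathcal M(s,L)$ consists of the systems such that, for all $k$ and $x$:

- $a_k(\cdot|x)$ is supported in $[-1,1]^d$ and has $C^s$ norm at most $L$;
- $g_k(\cdot|x)$ is supported in $[-1,1]^q$, and $(x,y)\mapsto g_k(y|x)$ has $C^s$ norm at most $L$.

For $s=1,2$ these systems satisfy the density hypotheses of Theorem 5.2 of (Rossi & Vila, 2006). We assume throughout that $L\ge L_0(s,d,q)$, a constant large enough for $\mathcal M$ to contain our examples.

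**DEFINITION 2.1 (filter with budget $n$).** *A call to the simulator of $a_k$ or of $g_k$ at a point $x$ returns a fresh draw from $a_k(\cdot|x)$ or $g_k(\cdot|x)$. A filter with budget $n$ is a randomized procedure which receives $\pi_0$ and $y_{1:t}$, calls each of these $2t$ simulators at most $n$ times, and returns an integrable function $\hat p$. The order and the arguments of the calls may be chosen adaptively. Its risk is*
$$R_t(\hat p)=\mathbb E\int|\hat p(x)-p_t(x|y_{1:t})|\,dx.$$

The expectation is over the simulations and over observations generated by (1). Positive constants $c,C$ depend only on $s,L,d,q$ and the kernels, and $A\asymp B$ means $cB\le A\le CB$.

## 3. A lower bound for all simulation-based filters

### 3.1. Two-regime systems

Most of our examples have the following form. Fix smooth densities $\phi_\pm$ supported in $\pm[1/2,1]^d$, and put $\phi_m=\frac{1+m}2\phi_++\frac{1-m}2\phi_-$ for $|m|\le1$. Fix a smooth function $\chi(x)\in[-1,1]$ of the first coordinate $x^{(1)}$, equal to its sign when $|x^{(1)}|\ge1/4$. Given a density $g$ and functions $e_k$ with $\int e_k=0$ and $|e_k|\le g/2$, set
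$$\pi_0=\phi_0,\qquad a_k(\cdot|x)=\phi_{\chi(x)},\qquad g_k(y|x)=g(y)+\chi(x)e_k(y).\tag{2}$$
The regime $\chi(x_k)=\pm1$ never changes. By Bayes' formula, with $0/0=0$, the optimal filter is $\phi_m$, where
$$m=\tanh\sum_{k\le t}\operatorname{artanh}\frac{e_k(y_k)}{g(y_k)}.\tag{3}$$

### 3.2. The minimax lower bound

**THEOREM 3.1 (lower bound).** *For all $s>0$ and $n,t\ge1$, every filter with budget $n$ satisfies*
$$\sup_{\mathcal M}R_t(\hat p)\ge c\min\Big\{1,\ n^{-\frac{s}{2s+d+q}}+\big(t^{1+q/s}/n\big)^{\frac{s}{2s+q}}\Big\}.$$

### 3.3. Comments

The first term is the usual rate of conditional density estimation. The second arises because one of the $t$ observations may fall where the density is $1/t$. Few simulations land there, and an error on the likelihood ratio at that step is never forgotten. The effect of low-density regions on estimation rates is known from (Birgé, 1986) and (Patschkowski & Rohde, 2016). Here the horizon selects the relevant density level.

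The budget is imposed at each step, as it is for the R-CF. A filter which can move simulations between steps, with $nt$ calls in all, is only covered with $n$ replaced by $nt$.

## 4. The Resampled-Convolution Filter (R-CF)

### 4.1. R-CF algorithm

Let $K^x$ and $K^y$ be bounded symmetric probability densities supported in $[-1,1]^d$ and $[-1,1]^q$. In dimension $d'$ we write $K_h=h^{-d'}K(\cdot/h)$. Start from $p_0^n=\pi_0$ and, for $k=1,\dots,t$, perform:

(i) *resampling step:* draw $n$ independent points from $p^n_{k-1}$;

(ii) *evolving step:* from each of them, simulate a pair $(\tilde x^i_k,\tilde y^i_k)$ according to $Q_k$;

(iii) *estimation step:* set $p^n_k=\sum_iw_k^iK^x_{h_k}(\cdot-\tilde x^i_k)$, where the weights $w^i_k\propto K^y_{h_k}(y_k-\tilde y^i_k)$ sum to one.

If all the weights vanish at some step, the estimate is $0$ from then on. We take $h_k=h$ for $k<t$ and allow a separate output bandwidth $h_t=b$. The original filter has $b=h$.

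### 4.2. Convergence properties of the R-CF filter

Put $\beta=\min(s,2)$ and $\sigma=\min(s,3)$.

**THEOREM 4.1 (exact rate of $L_1$-convergence).** *There is a constant $h_0>0$ such that, for all $n\ge1$, $t\ge2$ and deterministic $h,b\in(0,h_0]$,*
$$\sup_{\mathcal M}R_t(p^n_t)\asymp\min\Big\{1,\ t^{\beta/\sigma}h^\beta+\sqrt{\frac t{nh^q}}+b^\beta+\frac1{\sqrt{nb^{d+q}}}\Big\}.$$

Balancing the terms gives $h=h_0(nt^{2\beta/\sigma-1})^{-1/(2\beta+q)}$ and $b=h_0n^{-1/(2\beta+d+q)}$, and hence the following rate.

**COROLLARY 4.1 (best bandwidths).** *For all $n\ge1$ and $t\ge2$,*
$$\inf_{h,b\le h_0}\ \sup_{\mathcal M}R_t(p^n_t)\asymp\min\Big\{1,\ n^{-\frac\beta{2\beta+d+q}}+\big(t^{1+q/\sigma}/n\big)^{\frac\beta{2\beta+q}}\Big\}.$$

### 4.3. Comments

Table I compares this with Theorem 3.1. In particular, the R-CF is minimax up to a constant for $s\le2$, simultaneously in $n$ and $t$.

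Table I. The R-CF on $\mathcal M(s,L)$.

| Smoothness | Accumulated bias | Uniform consistency attainable iff | Optimal horizon |
|---|---|---|---|
| $s\le2$ | $th^s$ | $t=o(n^{s/(s+q)})$ | yes |
| $2<s\le3$ | $t^{2/s}h^2$ | $t=o(n^{s/(s+q)})$ | yes |
| $s>3$ | $t^{2/3}h^2$ | $t=o(n^{3/(3+q)})$ | no (Theorem 5.1) |

The exponent $2/3$ comes from densities which nearly have a double zero. If $g(y)=y^2+r^2$ near the origin, the interval $|y|\le r$ has probability of order $r^3$. It is therefore visited about once when $r=t^{-1/3}$. On this interval a positive kernel makes a relative error of order $h^2/r^2=t^{2/3}h^2$. All derivatives of this density stay bounded as $r\to0$, so further smoothness does not help.

## 5. The Level-Set Filter (LSF)

To pass this barrier we use kernels which reproduce polynomials and are supported where the density is not much larger than at the observed point. The simulation effort is adapted so that the weights can be kept nonnegative.

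Random weights in particle filters, and the difficulty caused by their sign, are discussed in (Fearnhead & al., 2010) and (Jacob & Thiery, 2015). The coin tosses below are the classical Russian roulette, used for likelihood-free inference by (Prangle, 2016).

### 5.1. Kernels on level sets

Let $\mathcal V$ be the space of polynomials on $\mathbb R^q$ of degree at most $\lceil s\rceil-1$, and $m_0$ its dimension. The volume of a set $E$ is written $|E|$.

**LEMMA 5.1.** *Every bounded Borel set $E$ with $|E|>0$ has a subset $E^\circ$, with $|E^\circ|\ge|E|/2$, and functions $\xi_{E,y}$, $y\in E^\circ$, such that*
$$|\xi_{E,y}|\le\frac{2m_0}{|E|}\mathbf 1_E,\qquad\int\xi_{E,y}\,v=v(y)\quad(v\in\mathcal V).$$

*Proof:* Give $\mathcal V$ the norm $|E|^{-1}\int_E|v|$. By Auerbach's lemma it has a basis of unit vectors $v_i$ whose coordinate functionals have norm one. By the Hahn–Banach theorem these functionals are $v\mapsto\int\xi_iv$ with $|\xi_i|\le\mathbf 1_E/|E|$. Take $\xi_{E,y}=\sum_iv_i(y)\xi_i$ and $E^\circ=\{y\in E:\sum_i|v_i(y)|\le2m_0\}$, and apply Markov's inequality. $\square$

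Put $n'=n/\log^5n$. If $t^{1+q/s}>n'$, or if $n$ is below a large constant, the filter returns $0$. Otherwise let
$$h=1/\lceil(n't)^{1/(2s+q)}\rceil,\qquad\ell=\lceil C_0\log n\rceil,$$
where $C_0$ is a large constant, and cut $[-1,1]^q$ into cubic cells of side $h$.

Rounding Taylor coefficients to multiples of $h^s$ gives a set $\mathcal P\subset\mathcal V$ of at most $n^C$ polynomials with the following property. On each cell, every function of $C^s$ norm at most $L+1$ is within $C_1h^s$ of some $P\in\mathcal P$. Put $\delta=16(2m_0+1)C_1h^s$.

We build a family $\mathcal E$ of sets, which does not depend on the system. For each cell, each $P\in\mathcal P$ and each integer $j$ with $\delta/4\le2^j\le L+2$, start from
$$E=\{y\text{ in the cell}:\ 2^j\le P(y)<2^{j+1}\}.$$
While $|E|\ge1/n$, add $E$ to $\mathcal E$ and replace it by $E\setminus E^\circ$. Each starting set yields $O(\log n)$ members, so $\mathcal E$ has at most $n^C$ members.

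### 5.2. LSF algorithm

A *trial* at step $k$, started from $x$, draws $x'\sim a_k(\cdot|x)$ and computes a weight $W$. It uses the density $g^+=(1-2^q\delta)g_k(\cdot|x')+\delta$ on $[-1,1]^q$, from which a draw needs at most one call. Write $y=y_k$ and $u_j=2^{-j}(L+1)$. The trial goes through stages $j=0,1,\dots$:

(i) *search step:* for $i=0,\dots,\lceil\log_2n\rceil$, draw $M=\lceil2^i\ell/u_j\rceil$ points from $g^+$. Stop at the first $i$ for which some $E\in\mathcal E$ with $y\in E^\circ$ and $|E|\ge2^{-i}$ contains at most $5M|E|u_j$ of these points. Keep the first such $E$ in a fixed order.

(ii) *estimation step:* let $\hat g$ and $\hat g'$ be the means of $\xi_{E,y}$ over two new samples of size $M$ from $g^+$.

(iii) *decision step:* if $\hat g\ge u_j/4$, return $W=2^j\min\{\max(\hat g',0),2u_j\}$. Otherwise toss a fair coin, and either return $W=0$ or go to stage $j+1$.

The *cost* $S$ of the trial is its number of draws, including $x'$. The trial is abandoned with $W=0$ if a search fails, if $u_j<\delta$, or if its cost is about to exceed $n/\ell$. Thus $0\le W\le2(L+1)$.

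The filter starts from $\pi_0$ and proceeds as follows.

- **For $k<t$.** Run independent trials from the current particle measure until their total cost exceeds $n/8$. Let $N_k$ be their number, and discard them. Run $N_k$ new trials. Their points $x'$, with normalized weights, form the next particle measure.
- **For $k=t$.** Simulate $n$ pairs from the current particle measure through $Q_t$. Form their kernel density estimate $\hat f$, with a signed kernel of order $s$ (Lemma A.1) and bandwidth $b=n^{-1/(2s+d+q)}$. Return the normalized positive part of $\hat f(\cdot,y_t)$.

The output is $0$ if a normalization is impossible or if the budget is about to be exceeded.

### 5.3. Convergence properties of the LSF filter

**THEOREM 5.1 (rate of $L_1$-convergence).** *For all $s>0$, $n\ge3$ and $t\ge1$, the LSF has budget $n$ and*
$$\sup_{\mathcal M}R_t(\hat p)\le C\min\Big\{1,\ n^{-\frac s{2s+d+q}}+\Big(\frac{t^{1+q/s}\log^5n}n\Big)^{\frac s{2s+q}}\Big\}.$$

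### 5.4. Comments

All the exponents of Theorem 3.1 are therefore sharp. The LSF is meant to establish this fact. It uses the values of $s$, $L$ and $t$, and only its simulator calls are counted, not the work of searching $\mathcal E$.

## 6. Conclusion

On compactly supported Hölder classes, filtering from a simulator without forgetting needs about $t^{1+q/s}$ simulations per step. The convolution filter meets this requirement up to $s=3$. Beyond that, with positive kernels and fixed bandwidths, it needs about $t^{1+q/3}$, whereas kernels adapted to level sets recover the optimal exponent. We do not know whether the logarithm in Theorem 5.1 can be removed for $s>2$, or what the rate is when the budget can be shared between steps.

# Appendix

## A. Elements of kernel estimation theory

We use the inequalities of Pinsker, Chernoff, Bernstein and Khintchine, and the chain rule for the Kullback–Leibler divergence KL. We also use Lévy's inequality for independent symmetric variables,
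$$P(\max_k|\xi_k|\ge z)\le2P\big(|\textstyle\sum_k\xi_k|\ge z\big).$$
*Telescoping* means replacing the sub-Markov kernels of a chain one at a time. It bounds the $L_1$ distance between two path measures by the sum over the steps of the largest $L_1$ distance between their kernels.

**LEMMA A.1.** *Let $f$ be a density and $K$ a bounded function with $\int K=1$, both supported in $[-1,1]^{d'}$. The kernel estimate $\hat f$ from $n$ draws, with bandwidth $b\le1$, satisfies*
$$\mathbb E\|\hat f-K_b*f\|_1\le C/\sqrt{nb^{d'}}.$$
*If $K$ is of order $s$, meaning that its moments of degrees $1,\dots,\lceil s\rceil-1$ vanish, then $\|K_b*f-f\|_1\le C\|f\|_{C^s}b^s$.*

*Proof:* The integrated variance is at most $\|K\|_2^2/(nb^{d'})$, and all the functions vanish outside $[-2,2]^{d'}$. Apply the Cauchy–Schwarz inequality for the first claim and Taylor's formula for the second. $\square$

The next inequality is the one used in Appendix B.3 of (Rossi & Vila, 2006).

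**LEMMA A.2.** *If $f_1,f_2\ge0$ are integrable and $\int f_2>0$, then, with $0/0=0$,*
$$\Big(\int f_2\Big)\Big\|\frac{f_1}{\int f_1}-\frac{f_2}{\int f_2}\Big\|_1\le2\|f_1-f_2\|_1.$$

*Proof:* The left side is at most $|\int f_2-\int f_1|+\|f_1-f_2\|_1$. $\square$

**LEMMA A.3.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. and integrable. Let $w_1,\dots,w_\nu>0$ sum to one. For every real $z$,*
$$\mathbb E\Big|\sum_iw_i\xi_i-z\Big|\ge\frac{c\,\mathbb E|\xi_1-\xi_2|}{\sqrt{1+\nu P(\xi_1\ne\xi_2)}}.$$

*Proof:* Let $\Delta_i$ be $\xi_i$ minus an independent copy. By symmetrization and Khintchine's inequality, the left side is at least $c\,\mathbb E(\sum_iw_i^2\Delta_i^2)^{1/2}$. Let $N_i$ count the indices $j\ne i$ with $\Delta_j\ne0$. By Cauchy–Schwarz,
$$\Big(\sum_iw_i^2\Delta_i^2\Big)^{1/2}\ge\sum_i\frac{w_i|\Delta_i|}{\sqrt{1+N_i}}.$$
Since $N_i$ is independent of $\Delta_i$, Jensen's inequality finishes the proof. $\square$

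The last lemma is the source of the threshold $s=3$. Its treatment of negative second derivatives is the argument behind the inequality of (Glaeser, 1963).

**LEMMA A.4 (smoothing near zeros).** *Let $2<s\le3$. Let $f\ge0$ satisfy $\|f\|_{C^s}\le C$, and let $K$ be a symmetric probability density, both supported in $[-1,1]^{d'}$. For $h,u\in(0,1]$,*
$$\int\big(|K_h*f-f|-uf\big)_+\le Ch^su^{1-s/2}.$$

*Proof:* Put $\alpha=s-2$ and $r^2=d'h^2/(2u)$. By symmetry,
$$K_h*f-f=\frac{h^2}2\int K(v)\,\partial_v^2f\,dv+O(h^s)\mathbf 1_{[-2,2]^{d'}}.$$
By convexity and $|v|^2\le d'$, the integral to be bounded is at most
$$Ch^s+Ch^2\sup_{|\theta|=1}\int\big(|\partial^2_\theta f|-f/r^2\big)_+.$$
We integrate along the lines parallel to $\theta$. It then suffices to prove
$$\int_{\mathbb R}\big(|f''|-f/r^2\big)_+\le Cr^\alpha\tag{4}$$
for $f\ge0$ supported in an interval of bounded length, where $f''$ is $\alpha$-Hölder with a fixed constant $H$.

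Taylor's formula gives
$$0\le f(z+\sqrt2r)+f(z-\sqrt2r)\le2f(z)+2r^2f''(z)+Cr^{2+\alpha}.$$
Hence $-f''-f/r^2\le Cr^\alpha$, and the set $\{f''\le r^\alpha\}$ contributes at most $Cr^\alpha$ to (4).

Elsewhere the integrand is at most $\sum_\lambda2\lambda\mathbf 1_{A_\lambda}$, where $\lambda$ runs over $2^jr^\alpha$, $j\ge0$, and
$$A_\lambda=\{\lambda<f''\le2\lambda,\ f\le2\lambda r^2\}.$$
Cut $\mathbb R$ into intervals of length $(\lambda/2H)^{1/\alpha}$. An interval which meets $A_\lambda$ lies in $B_\lambda=\{\lambda/2\le f''\le5\lambda/2\}$. If it contains $z,z'\in A_\lambda$, strong convexity gives
$$0\le f\big(\tfrac{z+z'}2\big)\le2\lambda r^2-\lambda(z-z')^2/16,$$
so $|z-z'|\le6r$. Therefore $|A_\lambda|\le Cr\lambda^{-1/\alpha}|B_\lambda|$.

Since $\alpha\le1$, we have $\lambda^{1-1/\alpha}\le r^{\alpha-1}$. The sets $B_\lambda$ lie in the support of $f$, and each point belongs to at most three of them. Thus $\sum_\lambda2\lambda|A_\lambda|\le Cr^\alpha$, which proves (4). $\square$

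## B. Proofs

The examples use some fixed functions. Let $D=[-1/8,1/8]^q$. Let $\zeta$ be smooth with $\mathbf 1_D\le\zeta\le\mathbf 1_{[-1/6,1/6]^q}$, and let $g_0$ be a smooth density supported in $[1/2,1]^q$. For a smooth $w$ with $0\le w\le3/2$ on $[-1/6,1/6]^q$, put
$$g[w]=w\zeta+\Big(1-\int w\zeta\Big)g_0.$$
This density equals $w$ on $D$ and gives mass at least $1/2$ to $[1/2,1]^q$.

In each dimension $d'\in\{d,q\}$, let $\psi$ be smooth, even and supported in $(-1,1)^{d'}$, with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on $[-1/4,1/4]^{d'}$.

### B.1. Proof of Theorem 3.1 (lower bound)

We follow the methods of Le Cam and Assouad, see (Tsybakov, 2009). Fix the input $y_{1:t}$ and two systems which differ only in one $g_k$. Let $p,p'$ be their optimal filters and $P,P'$ the laws of $\hat p$. By the chain rule, $\mathrm{KL}(P,P')$ is at most the expected sum of the divergences of the calls to $g_k$. By the triangle and Pinsker inequalities, for the $L_1$ norm over any set,
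$$\mathbb E_P\|\hat p-p\|+\mathbb E_{P'}\|\hat p-p'\|\ge\|p-p'\|\Big(1-\sqrt{\mathrm{KL}(P,P')/2}\Big).\tag{5}$$

For an integer $J$, put $r=1/(8J)$ and cut $D$ into $J^q$ cubes with centres $z_j$ and side $2r$. Let $\psi_j(y)=\psi((y-z_j)/r)$ and $D_j=z_j+[-r/4,r/4]^q$. The sets $D_j$ have total volume $16^{-q}$.

*The horizon term.* Take
$$\epsilon=\tfrac14\min\{1,(t^{1+q/s}/n)^{s/(2s+q)}\},\qquad J=\lceil(t/\epsilon)^{1/s}\rceil.$$
For signs $\omega_{kj}$, consider the system (2) with
$$g=g[1/t],\qquad e_k=\frac\epsilon t\sum_j\omega_{kj}\psi_j.$$
It belongs to $\mathcal M$ because $\epsilon J^s/t\le2^s$. On $D$ we have $g_k\ge1/(2t)$. Bounding KL by the $\chi^2$ divergence, a change of one sign gives
$$\mathrm{KL}(P,P')\le8n\epsilon^2J^{-q}/t\le8n\epsilon^{2+q/s}t^{-1-q/s}\le1/2.$$

Let $\Omega$ be the event that exactly one observation $y_k$ falls in $D$, and that it falls in some $D_j$. On $\Omega$ the density of $y_{1:t}$ is $\prod_lg(y_l)$ for every $\omega$. So
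$$P(\Omega)=16^{-q}(1-4^{-q}/t)^{t-1}\ge c.$$
On $\Omega$, formula (3) gives $m=\epsilon\omega_{kj}$. Changing this sign moves the optimal filter by $2\epsilon$ in $L_1$. By (5), the error averaged over $\omega$ is at least $\epsilon/2$ at each $y_{1:t}\in\Omega$. Hence $\sup_{\mathcal M}R_t\ge c\epsilon$.

*The fixed-time term.* Take $J=\lceil n^{1/(2s+d+q)}\rceil$ and $\epsilon=J^{-s}/4$. Cut $[-1/8,1/8]^d$ into $J^d$ cubes in the same way, with functions $\psi_i(x)$. Let every $a_k(\cdot|x)$ be one fixed smooth density $a$, supported in $[-1,1]^d$ and equal to $1$ on $[-1/8,1/8]^d$. Let $g_k=g=g[1]$ for $k<t$, and
$$g_t(y|x)=g(y)+\epsilon\sum_{i,j}\omega_{ij}\psi_i(x)\psi_j(y).$$
These systems belong to $\mathcal M$, and their observations are i.i.d. with density $g$.

Fix $y_{1:t}$ with $y_t\in D_j$. The optimal filter is $a+\epsilon\sum_i\omega_{ij}\psi_i$. Changing $\omega_{ij}$ moves it by $c\epsilon J^{-d}$ in $L_1$ on the $i$th cube. This change gives $\mathrm{KL}\le8\epsilon^2J^{-q}\mathbb E_\omega n_i$, where $n_i$ counts the calls to $g_t$ made in that cube. Since $\sum_in_i\le n$, the mean of these divergences over $i$ is at most $1/2$.

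Sum (5) over the cubes, apply Jensen's inequality and average over $\omega$. The resulting error is at least $c\epsilon$. Finally, $y_t\in\bigcup_jD_j$ with probability $16^{-q}$. $\square$

### B.2. Two lemmas on the propagation of errors

Both of our filters fit the following scheme, which tracks the unnormalized particle measures $\Gamma_k$. Start from $\Gamma_0=\pi_0$. At step $k<t$, a trial draws $x$ from $\Gamma_{k-1}/\Gamma_{k-1}(1)$. It returns a weight $W\in[0,B_k]$ and a probability measure $\mu$, whose joint law depends only on $x$ and $y_k$, with
$$\mathbb E[W\mu(dx')\,|\,x]=\tilde Q_k(x',y_k|x)\,dx'.$$
A number $N_k\ge1$ is chosen, with a law depending only on $\Gamma_{k-1}$ and $y_k$. Then $N_k$ new independent trials give
$$\Gamma_k=\frac{\Gamma_{k-1}(1)}{N_k}\sum_iW_i\mu_i.$$
If $\Gamma_{k-1}=0$, then $\Gamma_k=0$.

Let $\tilde Q_t$ be one more kernel. Define $\tilde\gamma$ from $\tilde Q_1,\dots,\tilde Q_t$ as $\gamma$ is defined from the $Q_k$. Under an integral over the observations, $\mathbb E$ refers to the simulations only.

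**LEMMA B.1 (Monte Carlo error).** *Let $\mathcal Y\subset[-2,2]^q$ be a cube. Suppose that, for all $k\le t$ and all $x$,*
$$0\le\tilde Q_k(\cdot|x)\le C\mathbf 1_{[-2,2]^d\times\mathcal Y},\qquad\int\tilde Q_k(\cdot|x)\le1.$$
*Suppose also that $B_k\int_{\mathcal Y}\mathbb E[1/N_k|\Gamma_{k-1}]\,dy_k\le v_k$ for $k<t$ and all nonzero values of $\Gamma_{k-1}$. Then $\int\mathbb E\,\Gamma_k(1)\,dy_{1:k}\le1$ for $k<t$, and*
$$\int\mathbb E\big|\Gamma_{t-1}\tilde Q_t-\tilde\gamma\big|\,dx_t\,dy_{1:t}\le C\Big(\sum_{k<t}v_k\Big)^{1/2}.$$

*Proof:* The first claim follows by induction. For the second we use the standard martingale of (Del Moral, 2004) and bound its entropy. Fix $x_t$ and $y_{1:t}\in\mathcal Y^t$, and define
$$\Phi_{t-1}(x)=\tilde Q_t(x_t,y_t|x),\qquad\Phi_{k-1}(x)=\int\tilde Q_k(x',y_k|x)\Phi_k(x')\,dx'.$$
Then $Z_k=\Gamma_k(\Phi_k)$ is a nonnegative martingale from $Z_0=\tilde\gamma$ to $Z_{t-1}=\Gamma_{t-1}\tilde Q_t$.

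Replacing $\tilde Q_{k+1}$ by its upper bound gives $\Phi_k(x)\le\bar\Phi_k$. Here $\bar\Phi_k$ depends only on $(y_{k+1:t},x_t)$, and its integral in these variables is at most $C$. Given the past and $N_k$, the variable $Z_k$ has mean $Z_{k-1}$ and variance at most
$$\frac{\Gamma_{k-1}(1)^2}{N_k}B_k\bar\Phi_k\,\mathbb E[W\mu(\Phi_k)\,|\,\Gamma_{k-1}]=\frac{\Gamma_{k-1}(1)}{N_k}B_k\bar\Phi_kZ_{k-1}.$$
The inequality $\log z\le z-1$ now yields
$$\mathbb E[Z_k\log Z_k]-\mathbb E[Z_{k-1}\log Z_{k-1}]\le B_k\bar\Phi_k\,\mathbb E[\Gamma_{k-1}(1)/N_k]=:I_k.$$
Integrating over $(y_{k+1:t},x_t)$, then $y_k$, then $y_{1:k-1}$, we get $\int I_k\le Cv_k$. Pinsker's inequality gives
$$\mathbb E|Z_{t-1}-Z_0|\le\Big(2Z_0\sum_kI_k\Big)^{1/2}.$$
The claim follows from Cauchy–Schwarz and $\int Z_0\le1$. $\square$

**LEMMA B.2 (bias).** *Let the system belong to $\mathcal M$, and let $\tilde Q_k(\cdot|x)=(K^x_{h_k}\otimes K^y_{h_k})*Q_k(\cdot|x)$ with $h_k\le1$. Then*
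$$\|\tilde\gamma-\gamma\|_1\le C\Big(\sum_{k\le t}h_k^\sigma\Big)^{\beta/\sigma}.$$

*Proof:* The densities $Q_k(\cdot|x)$ are bounded in $C^s$. For $s\le2$, use Lemma A.1 and telescoping. The case $s>3$ follows from the case $s=3$. So let $2<s\le3$, and put $\Sigma=\sum_kh_k^s$ and $u=\Sigma^{2/s}$. We may assume $u\le1/2$.

Fix $k$ and $x$. Write $f=Q_k(\cdot|x)$, $e=\tilde Q_k(\cdot|x)-f$ and $G(v)=\int(|e|-vf)_+$. Let $\bar e$ be $e$ truncated to $[-uf,uf]$. Then $\|e-\bar e\|_1=G(u)$, and $|\int\bar e|\le\min\{u,G(u)\}$ because $\int e=0$. Hence
$$Q_k^\circ(\cdot|x)=\Big(1-\int\bar e\Big)f+\bar e$$
is a probability density. By Lemma A.4,
$$\|Q^\circ_k(\cdot|x)-\tilde Q_k(\cdot|x)\|_1\le2G(u)\le Ch_k^su^{1-s/2}.$$
Since $\min(z,u)^2\le2\int_0^u(z-v)_+dv$ for $z\ge0$, the same lemma gives
$$\mathrm{KL}(Q^\circ_k(\cdot|x),f)\le\int\frac{\bar e^2}f\le2\int_0^uG(v)\,dv\le Ch_k^su^{2-s/2}.$$
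Compare the chains $Q^\circ$ and $\tilde Q$ by telescoping. Compare $Q^\circ$ and $Q$ by the chain rule and Pinsker's inequality. This gives
$$\|\tilde\gamma-\gamma\|_1\le C\Sigma u^{1-s/2}+C(\Sigma u^{2-s/2})^{1/2}=2Cu.\qquad\square$$

### B.3. Proof of Theorem 4.1 (exact rate of the R-CF filter)

Put
$$A=t^{\beta/\sigma}h^\beta+b^\beta,\qquad V=\sqrt{t/(nh^q)}+1/\sqrt{nb^{d+q}}.$$

**Upper bound.** The R-CF fits the scheme of B.2 with $N_k=n$, $W=K^y_{h_k}(y_k-\tilde y_k)$, $\mu=K^x_{h_k}(\cdot-\tilde x_k)$, and the kernels $\tilde Q_k$ of Lemma B.2. We can take $\mathcal Y=[-2,2]^q$ and $v_k=C/(nh_k^q)$.

Let $\hat f$ be the kernel estimate built from the $n$ pairs of step $t$, and put $\hat\gamma=\Gamma_{t-1}(1)\hat f(x_t,y_t)$. Then $p^n_t=\hat\gamma/\int\hat\gamma\,dx_t$. Lemma A.1, applied given $\Gamma_{t-1}$, and Lemma B.1 show that $\int\mathbb E|\hat\gamma-\tilde\gamma|\le CV$. Lemmas B.2 and A.2 then give $R_t\le C(A+V)$. Also $R_t\le2$.

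**Lower bound: the variance terms.** We use two-regime systems and take $h_0\le1/64$, so that smoothing never changes the regime of a particle. Put $\hat m_k=\int\chi\,p^n_k$. The $L_1$ error is at least $|\hat m_t-m|$. As long as the filter has not vanished, the $\tilde x^i_k$ are i.i.d. with density $\phi_{\hat m_{k-1}}$ given the past, and $\hat m_k=\sum_iw^i_k\chi(\tilde x^i_k)$.

Take $g=g[1/t]$ and all $e_k=0$, so that $m=0$. The simulated observations are independent of the states and can be drawn in advance. Condition on them and on $y_{1:t}$. Let $\nu_k$ be the number of nonzero weights at step $k$. If some $\nu_k$ is zero, the error is $1$. Otherwise $(\hat m_k)$ is a martingale, and Lemma A.3 gives
$$\mathbb E\big[|\hat m_k|\,\big|\,\hat m_{k-1}\big]\ge\max\Big\{|\hat m_{k-1}|,\frac{c(1-\hat m_{k-1}^2)}{\sqrt{1+\nu_k}}\Big\}\ge\frac c{\sqrt{1+\nu_k}}.$$
In both cases the conditional risk is at least $c/\sqrt{1+\nu_k}$ for every $k$.

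With probability at least $c$, some $y_k$ with $k<t$ lies in $D/2$. For the first such $k$ we have $\mathbb E[\nu_k|y_{1:t}]\le n(2h)^q/t$. By Jensen's inequality,
$$R_t\ge c(1+nh^q/t)^{-1/2}.$$

Next, under the same conditioning and given $\hat m_{t-1}$, apply Lemma A.3 at each $x$ to $\xi_i=K^x_b(x-\tilde x_t^i)$. Here $P(\xi_1\ne\xi_2)\le Cb^d$ and, if $h_0$ is small,
$$\int\mathbb E|\xi_1-\xi_2|\,dx\ge2P(|\tilde x_t^1-\tilde x_t^2|_\infty>2b)\ge1.$$
So the conditional risk is at least $c(1+\nu_tb^d)^{-1/2}$. Since $\mathbb E\nu_t\le Cnb^q$, we get $R_t\ge c(1+nb^{d+q})^{-1/2}$. Altogether,
$$\sup_{\mathcal M}R_t\ge c\min(1,V).\tag{6}$$

**Lower bound: the bias terms.** Let $\delta_0\le1$ be a small constant, fixed below. Suppose that $T\le t$ satisfies $\sum_{k\le T}h_k^\sigma\le\delta_0$. Let $I\subset\{1,\dots,T\}$ consist of $\tau\ge1$ steps with a common bandwidth $h'$, and put $\epsilon=\tau^{\beta/\sigma}h'^\beta\le1$. We claim that
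$$\sup_{\mathcal M}R_t\ge c\epsilon-CV.\tag{7}$$

Take $e_k=e$ for $k\in I$ and $e_k=0$ otherwise. Write $\tilde g=K^y_{h'}*g$ and $\tilde e=K^y_{h'}*e$. We choose $g$ and $e$ so that
$$\int\frac{e^2}g\le\frac1\tau,\qquad\Big|\frac eg-\frac{\tilde e}{\tilde g}\Big|\ge c\epsilon\ \text{ on a set of $g$-mass at least }\frac c\tau.\tag{8}$$
Note that for $y\in D/8$ the smoothing window lies in $D/4$, where $\psi(8\,\cdot)=1$.

*Case $s\le3$.* Let $r=h'$ if $s\le2$, and $r=\tau^{-1/s}$ otherwise. In both cases $h'\le r\le\tau^{-1/s}$ and $\tau r^s(h'/r)^2=\epsilon$. Take
$$g=g[1/\tau],\qquad e(y)=\tfrac12r^s\psi(8y)\sin(y^{(1)}/r).$$
Then $\int e^2/g\le\tau r^{2s}\le1/\tau$. On $D/8$ we have $\tilde g=g$ and $\tilde e=e\int K^y(v)\cos(h'v^{(1)}/r)\,dv$. The difference in (8) is thus at least $c\epsilon|\sin(y^{(1)}/r)|$ there. As $r\le1$, the sine exceeds $c$ in modulus on a fixed fraction of $D/8$.

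*Case $s>3$.* Let $r=\tau^{-1/3}\ge h'$, and take
$$g=g[(y^{(1)})^2+r^2],\qquad e(y)=\tfrac12r^2\psi(8y).$$
Then $\int e^2/g\le\pi r^3/4$. On $D/8$ we have $\tilde e=e$ and $\tilde g=g+h'^2\int(v^{(1)})^2K^y(v)\,dv$. Where moreover $|y^{(1)}|\le r/64$, the difference in (8) is at least $ch'^2/r^2=c\epsilon$. This set has $g$-mass at least $cr^3$.

In both cases $\int e=0$, $|e|\le g/2$, the system belongs to $\mathcal M$, and (8) holds.

Let $\Lambda=\sum_{k\in I}\operatorname{artanh}(e/g)(y_k)$, and define $\tilde\Lambda$ likewise from $\tilde e/\tilde g$. Then $m=\tanh\Lambda$, while $\tilde m=\tanh\tilde\Lambda$ is the posterior mean of the regime for the kernels $\tilde Q_k$.

Given the regime $+1$, the $y_k$, $k\in I$, are i.i.d. with density $g+e\ge g/2$. Each summand of $\Lambda-\tilde\Lambda$ vanishes with probability at least $1/2$. By (8), it exceeds $c\epsilon$ in modulus with probability at least $c/\tau$. Symmetrization and Lévy's inequality give
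$$P(|\Lambda-\tilde\Lambda|\ge c\epsilon)\ge c.$$
By $\int e=0$ and (8), the summands of $\Lambda$ have mean and second moment $O(1/\tau)$, so $\mathbb E\Lambda^2\le C$. We may therefore also require $|\Lambda|\le C$, at the cost of halving this probability. It follows that $|m-\tilde m|\ge c\epsilon$ on a set $\Omega$ of values of $y_{1:T}$ with $P(\Omega)\ge c_1$. These constants do not depend on $\delta_0$.

Let $p$ and $\tilde p$ be the densities of $y_{1:T}$ for the kernels $Q_k$ and $\tilde Q_k$. By Lemma B.2 we can fix $\delta_0$ so that $\|p-\tilde p\|_1\le c_1/2$.

Apply Lemma B.1 with horizon $T+1$, the last kernel being the unsmoothed one of (2) with $e_{T+1}=0$. With Lemma A.2 it gives
$$\int\tilde p\ \mathbb E|\hat m_T-\tilde m|\le C\Big(\sum_{k\le T}\frac1{nh_k^q}\Big)^{1/2}\le CV.$$
Therefore
$$\int p\ \mathbb E|\hat m_T-m|\ge\int_\Omega\min(p,\tilde p)\,|m-\tilde m|-CV\ge c\epsilon-CV.$$
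After time $T$ we have $e_k=0$. Given the later weights, either the filter vanishes and its error is $1$, or $(\hat m_k)_{k\ge T}$ is a martingale. Hence $R_t$ is at least half of the left side above, which proves (7).

Finally take $h_0^\sigma\le\delta_0/2$. If $(t-1)h^\sigma\le\delta_0/2$, apply (7) with $T=t$, once for $I=\{1,\dots,t-1\}$ and once for $I=\{t\}$. Otherwise apply it with $T=\lfloor\delta_0/(2h^\sigma)\rfloor$ and $I=\{1,\dots,T\}$, for which $\epsilon\ge c$. In either case
$$\sup_{\mathcal M}R_t\ge c\min(1,A)-CV.$$
Together with (6), this gives $\sup_{\mathcal M}R_t\ge c\min(1,A+V)$. $\square$

### B.4. Proof of Theorem 5.1 (rate of the LSF filter)

The output $0$ has risk $1$, so we may assume that $n$ is large and $t^{1+q/s}\le n'$.

**A good set for most observations.** Fix $k$ and $x'$. On each cell choose $P\in\mathcal P$ within $C_1h^s$ of $g^+$. Since $g^+\ge\delta$, we have $2/3\le g^+/P\le4/3$. The starting sets attached to these polynomials partition $[-1,1]^q$ into at most $Ch^{-q}\log n$ pieces. On each piece $g^+$ varies by a factor at most $4$.

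The members $E$ of $\mathcal E$ obtained from these pieces have disjoint subsets $E^\circ$. If $y$ lies in one of these subsets, call $y$ *covered*, and put $E_y=E$ and $\kappa(y)=1/|E|$. Otherwise put $\kappa(y)=n$. Each member contributes at most $1$ to $\int\kappa$, and so does the remainder of each piece. Hence
$$\int_{[-1,1]^q}\kappa\le Ch^{-q}\log^2n.\tag{9}$$
Moreover, by Lemma 5.1, every $E\in\mathcal E$ and $y\in E^\circ$ satisfy
$$\Big|\int\xi_{E,y}\,g^+-g^+(y)\Big|\le(2m_0+1)C_1h^s=\delta/16.\tag{10}$$

**One trial.** We claim that, given $x'$ and $y$,
$$|\mathbb EW-g^+(y)|\le C\Big(h^s+\frac{\kappa(y)\log^3n}n\Big),\qquad\mathbb ES\le C\kappa(y)\log^2n.\tag{11}$$
This is trivial if $y$ is not covered. Otherwise consider the *full run*, in which there is no limit on the cost and every coin says to continue. Let $\mathcal G$ be the event that, throughout this run:

- every tested set on which $g^+$ has mean at most $4u_j$ passes the test of the search step;
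- no tested set on which it has mean above $6u_j$ passes;
- each $\hat g$ is within $u_j/16$ of its conditional mean $\bar\xi=\int\xi_{E,y}g^+$.

Tested sets satisfy $M|E|u_j\ge\ell$, so each count fails with probability at most $e^{-c\ell}$. If $g^+$ has mean at most $6u_j$ on $E$, then $\xi_{E,y}$ has variance at most $24m_0^2u_j/|E|$ and is bounded by $2m_0/|E|$. Bernstein's inequality then bounds the failure probability of $\hat g$ by $2e^{-c\ell}$. A union bound gives $P(\mathcal G^c)\le n^{-2}$ when $C_0$ is large.

On $\mathcal G$, every stage $j$ which is reached satisfies $g^+(y)\le u_j$, and in particular $u_j\ge\delta$. This is true for $j=0$. Suppose it holds at stage $j$. Then $g^+\le4u_j$ on $E_y$, so the search succeeds with $2^i\le2\kappa(y)$, and the stage costs at most $C2^j\ell\kappa(y)$. If $\hat g<u_j/4$, then (10) gives $g^+(y)\le u_j/4+u_j/8\le u_{j+1}$, which continues the induction.

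On $\mathcal G$ the full run therefore ends with $\hat g\ge u_j/4$ after $O(\log n)$ stages. At its last stage, $3u_j/16\le\bar\xi\le17u_j/16$. The last $\hat g'$ plays no part in the decisions or in $\mathcal G$. It has conditional mean $\bar\xi$, is bounded by $2m_0n$, and leaves $[0,2u_j]$ with probability at most $2e^{-c\ell}\le n^{-3}$. Truncation thus changes its mean by $O(n^{-2})$.

Now restore the coins. They let stage $j$ be reached with probability $2^{-j}$, which cancels the factor $2^j$ in both the weight and the cost. Without the limit on the cost we therefore have
$$\mathbb EW=g^+(y)+O(h^s+n^{-2}),\qquad\mathbb E[S\mathbf 1_{\mathcal G}]\le C\kappa(y)\log^2n.$$
By Markov's inequality, the limit $n/\ell$ intervenes with probability at most $n^{-2}+C\kappa(y)\log^3n/n$. Since $W$ is bounded and the limited cost is at most $n$, (11) follows.

Integrating (11) over $[-1,1]^q$ with (9), we obtain, uniformly in $x'$,
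$$\int|\mathbb EW-g_k(y|x')|\,dy\le\epsilon:=C\Big(h^s+\frac1{n'h^q}\Big),\qquad\int\mathbb ES\,dy\le Ch^{-q}\log^4n.\tag{12}$$

**The number of trials.** Let $\bar S$ be the mean cost of a trial given the current particle measure and $y_k$. The costs are i.i.d. in $[1,n/\ell]$. By Chernoff's bounds, the following hold with probability at least $1-3e^{-c\ell}\ge1-n^{-2}$:

- the first $\lfloor n/(16\bar S)\rfloor$ preliminary trials cost at most $n/8$;
- the first $\lceil n/(4\bar S)\rceil$ preliminary trials cost more than $n/8$;
- the first $\lceil n/(4\bar S)\rceil$ new trials cost at most $n/2$.

In that case the budget is respected and $N_k\ge n/(16\bar S)$. Ignoring the budget therefore changes the risk by at most $2tn^{-2}\le2/n$, and we ignore it from now on. We also have
$$\mathbb E[1/N_k|\Gamma_{k-1}]\le16\bar S/n+n^{-2}.$$

**The total error.** Divide all the weights by $1+\epsilon$, which does not change the filter. It then fits the scheme of B.2 with $\mathcal Y=[-1,1]^q$, $\mu$ the Dirac mass at $x'$, $\tilde Q_t=Q_t$, and
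$$\tilde Q_k(x',y|x)=a_k(x'|x)\,\frac{\mathbb E[W|x',y]}{1+\epsilon}\qquad(k<t).$$
By (12), these kernels are sub-Markov and within $2\epsilon$ of $Q_k$ in $L_1$, and we can take $v_k=C/(n'h^q)$. Telescoping gives $\|\tilde\gamma-\gamma\|_1\le2t\epsilon$.

Put $\hat\gamma=\Gamma_{t-1}(1)\hat f(x_t,y_t)$ and $z=t/(n'h^q)$. Taking the positive part of $\hat\gamma$ does not increase its distance to $\gamma$. Lemmas A.1, A.2 and B.1 thus give
$$R_t\le C\Big(th^s+z+\sqrt z+n^{-s/(2s+d+q)}\Big).$$
By the choice of $h$, both $th^s$ and $\sqrt z$ are at most $C(t^{1+q/s}/n')^{s/(2s+q)}$. In particular $z\le C\sqrt z$, and the theorem follows. $\square$
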